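# Non-separable heteroscedasticity and strong dependence in nonparametric regression with spatial data

Claude

*Autonomous unpublished manuscript*

## Abstract

Nonparametric regression is studied when each disturbance is the product of a strongly dependent unobservable and an unknown scale function, which depends on both the regressors and the location. Long range dependence is known to reduce the attainable rate of convergence when a single smooth scale function applies everywhere. We show that this loss disappears if the shape of the scale function changes with location, for example continuously on a lattice. An estimate based on residual signs at paired sites then has the optimal rate for independent data. No moments and no decay of dependence are needed, so common shocks are covered. The regressors must be conditionally independent, with nearly equal densities within pairs, and the unobservables must have suitably bounded conditional densities. A finite-sample confidence set is given, together with a studentized central limit theorem for Hölder orders up to 1. For two regions, independent and identically distributed $d$-dimensional regressors, and Hölder order between $d/4$ and 1, we find the exact minimax rate as the two scale functions approach proportionality.

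*JEL Classifications:* C13; C14; C21

*Keywords:* Nonparametric regression; Spatial data; Long range dependence; Common shocks; Heteroscedasticity; Minimax rate.

# 1 Introduction

Kernel regression is insensitive to mild dependence in the disturbances, but strong dependence slows it down and obstructs inference. Robinson (2011) made this precise for spatial data, in the model
$$Y_i=g(X_i)+\sigma_i(X_i)V_i,\qquad 1\le i\le n.\tag{1.1}$$
By his Theorem 4, the Nadaraya-Watson estimate with bandwidth $h$ has error of order $(nh^d)^{-1/2}+t^{1/2}$, where $t=|n^{-2}\sum_{i\ne j}\gamma_{ij}|$ and $\gamma_{ij}=\mathrm{Cov}(V_i,V_j)$. When the second term dominates, the limiting covariance matrix is non-diagonal and possibly singular, and the norming factor is hard to estimate.

Existing optimality theory suggests that the term $t^{1/2}$ is unavoidable. Under homoscedasticity, Yang (2001) showed that the minimax risk adds the risk of estimating a mean to the risk for independent data. Only the shape of $g$, without its level, escapes the loss (see also Efromovich, 1999). The same long memory term appears in Kulik and Raimondo (2009) and Benhaddou and Liu (2022), where the scale depends on the regressors alone. Caron Parte, Dedecker and Michel (2026) allow arbitrary designs and heteroscedastic Gaussian disturbances, and their bounds also deteriorate with the memory. Under a common shock, even consistency generally fails (cf. Andrews, 2005).

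An unusual feature of (1.1), however, is that the scale depends on $i$ and $x$ jointly. We ask whether this changes what can be achieved. To see why it might, take two regions with scale functions $\sigma_{(1)},\sigma_{(2)}$. Let $\mu_k$ and $\kappa_k$ be the realized mean and spread of the $V_i$ in region $k$. In that region, $Y$ has regression curve about $g+\mu_k\sigma_{(k)}$ and spread curve about $\kappa_k\sigma_{(k)}$. The difference between the two regression curves is thus a linear combination of the two spread curves. Unless the latter are proportional, the coefficients can be recovered and the contamination removed, however large the $\mu_k$ are.

We show that, when the scales do not factorize as $\sigma_i(x)=b_i\sigma_0(x)$ and are regular enough to be approximated, a Hölder function $g$ can be estimated at the independent-data rate. Neither the scales nor the dependence need be known. The regressors are assumed conditionally independent, with nearly equal densities at paired sites. The $V_i$ are restricted only through bounds on their conditional densities. For Hölder orders up to 1, a kernel version has a standard normal limit after studentization, with no case distinction according to the strength of dependence. In the two-region model with independent and identically distributed (iid) regressors and Hölder order in $[d/4,1]$, we also determine exactly how much non-proportionality is needed.

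Several ingredients are borrowed. Identification through heteroscedasticity is due, in linear simultaneous equations, to Rigobon (2003), Klein and Vella (2010) and Lewbel (2012). Chen, Dahl and Khan (2005) exploited location-scale structure under censoring. Residual signs were used for exact inference by Chernozhukov, Hansen and Jansson (2009). Barrios et al. (2012) based inference on the randomness of the regressors, and Druckenmiller and Hsiang (2018) on differences between neighbours. Estimation by testing over a net follows Birgé (2006). Section 6 uses split-sample instruments (Angrist and Krueger, 1995), close pairs of regressors (Shen et al., 2020), and mixture lower bounds (Ingster and Suslina, 2003). We know of no earlier result in which location-dependent heteroscedasticity removes the cost of strong dependence.

Sections 2 and 3 set out the model and the estimates. Sections 4, 5 and 6 treat rates of convergence, asymptotic normality and weak non-separability. Section 7 contains comments, and supporting lemmas are in the appendices.

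# 2 Regression with location-dependent scale

In (1.1) the $X_i$ take values in $[0,1]^d$, all quantities may depend on $n$, and $n$ is a multiple of 4. The sites are grouped in advance into disjoint pairs, and $i'$ denotes the partner of $i$.

We write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L^2[0,1]^d$. Let $\mathcal G$ be the Hölder ball of known order $\theta>0$ and known radius $B$, so that its members are bounded by $B$. The optimal rate over $\mathcal G$ for independent data is (Stone, 1982)
$$r=n^{-\theta/(2\theta+d)}.$$
A constant $M\ge\max(3,B)$ is fixed throughout, and $c,C$ denote generic positive constants. Our $O_p$ statements hold along any sequence of models that satisfy the assumptions with the same constants, and are in that sense uniform.

Non-separability is measured by $\eta\ge0$, where
$$\eta^2=\inf_{\|\delta\|=1}\frac1n\sum_{i=1}^nq_i(\delta)^2,\qquad q_i(\delta)=\min_{a\in\mathbb R}\|\delta-a\sigma_i\|.\tag{2.1}$$
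Thus $1-\eta^2$ is the largest eigenvalue of the average of the orthogonal projections onto the $\sigma_i$. We have $\eta=0$ exactly when $\sigma_i=b_i\sigma_0$ for all $i$, and we then call the scales *separable*.

The leading example is the *lattice setting*. The sites form $\{1,\dots,n^{1/D}\}^D$, partners are adjacent, and $s_i$ is the $i$th site divided by $n^{1/D}$. The scales are $\sigma_i(x)=\sigma(s_i,x)$ for a fixed positive continuous function $\sigma$. By uniform continuity, $\eta^2$ converges to the analogue of (2.1) with an integral over $s$ in place of the average. The limit is zero if and only if $\sigma(s,x)=b(s)\sigma_0(x)$.

# 3 Sign-based estimates

The starting point is that
$$S_i=1\{Y_i\le g(X_i)\}=1\{V_i\le0\}$$
does not involve $X_i$, whatever the scales.

Let $\mathcal N\subset\mathcal G$ be an $r$-net of $\mathcal G$ in the supremum norm, with $\log|\mathcal N|\le Cr^{-d/\theta}=Cnr^2$. Such a net exists by Kolmogorov and Tikhomirov (1961). Let $\mathcal D$ be a finite dictionary of arrays $\psi=(\psi_1,\dots,\psi_n)$ of functions from $[0,1]^d$ to $[0,1]$. The instruments are the arrays $\varphi$ given by
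$$\varphi_i=(u_1-u_2)\psi_i,\qquad u_1,u_2\in\mathcal N,\ \psi\in\mathcal D.$$
Put $a_i=\varphi_i(X_i)-\varphi_i(X_{i'})$ and $L=\log(|\mathcal N|^2|\mathcal D|)+2nr^2$, and define
$$T(u,\varphi)=\frac1n\sum_{i=1}^na_i\,1\{Y_i\le u(X_i)-r\,\mathrm{sgn}\,a_i\},\qquad Q(\varphi)^2=\frac1n\sum_{i=1}^na_i^2 .$$
We *accept* $u\in\mathcal N$ if
$$T(u,\varphi)\le2(L/n)^{1/2}Q(\varphi)\quad\text{for every instrument }\varphi.\tag{3.1}$$
The confidence set $\mathcal C$ is the union of the closed supremum-norm balls of radius $r$ about the accepted points. The estimate $\tilde g$ is the first accepted point, or zero if there is none.

For estimation at a point $x$, divide the pairs into two fixed folds, and let $\tilde g_1,\tilde g_2$ be estimates computed from each fold alone. For $i$ in one fold put $\hat S_i=1\{Y_i\le\tilde g_k(X_i)\}$, where $k$ is the other fold. With $K_i=K((x-X_i)/h)$, define
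$$R(y)=\sum_{i=1}^nK_i\{1(Y_i\le y)-\hat S_{i'}\},\qquad \hat g(x)=\inf\{y:R(y)\ge0\},$$
$$\hat A^2=\sum_{i=1}^nK_i^2\{1(Y_i\le\hat g(x))-\hat S_{i'}\}^2.$$
So $\hat g(x)$ is a kernel-weighted quantile, whose level is read from the partners' residual signs.

# 4 Rate of convergence

**Assumption A1:** $g\in\mathcal G$, and the $\sigma_i$ are nonstochastic with $M^{-1}\le\sigma_i\le M$.

**Assumption A2:** There are $\sigma$-fields $\mathcal F_0\subset\dots\subset\mathcal F_n$ such that $V_i$ is $\mathcal F_i$-measurable. Given $\mathcal F_n$, the $X_i$ are independent, with $\mathcal F_0$-measurable densities satisfying $M^{-1}\le f_i\le M$.

**Assumption A3:** Almost surely, $n^{-1}\sum_i\|f_i-f_{i'}\|_\infty^2\le r^2/M$.

The simplest case is that of iid $X_i$, independent of the $V_i$. Our first result does not restrict the distribution of the $V_i$ or the value of $\eta$.

**Theorem 1:** *Let Assumptions A1–A3 hold. Then for every $n$,*
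$$P(g\in\mathcal C)\ge1-e^{-nr^2/2}.$$

**Proof:** Choose $u_0\in\mathcal N$ with $\|u_0-g\|_\infty\le r$. Considering $a_i>0$ and $a_i<0$ separately gives $T(u_0,\varphi)\le n^{-1}\sum_ia_iS_i$.

Condition on $\mathcal F_n$, and suppose first that $f_i=f_{i'}$ for all $i$. Interchanging $X_i$ and $X_{i'}$ reverses the sign of $a_iS_i+a_{i'}S_{i'}$ and leaves $Q$ unchanged. Given the unordered pairs of regressors, $\sum_ia_iS_i$ is therefore a Rademacher sum whose squared coefficients total at most $2nQ^2$. By Hoeffding's inequality it exceeds $2(nL)^{1/2}Q$ with probability at most $e^{-L}$. Summing over instruments, $u_0$ is rejected with probability at most $e^{-2nr^2}$.

In general, compare the true law with the law in which the second member of each pair has the density of the first. The likelihood ratio has second moment
$$\prod_{i<i'}\Big\{1+\int(f_{i'}-f_i)^2/f_i\Big\}\le e^{nr^2},$$
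by Assumption A3. The Schwarz inequality completes the proof. $\square$

**Assumption A4:** Given $\mathcal F_{i-1}$, $V_i$ has a density $p_i\le M$.

**Assumption A5:** With $\ell_i=\operatorname{ess\,inf}_{|v|\le2M^2}p_i(v)$,
$$\pi(\ell)=\sup_n\max_iP(\ell_i<\ell)\to0\quad\text{as }\ell\to0.$$

**Assumption A6:** $\log|\mathcal D|\le Mnr^2$, and as $n\to\infty$,
$$\omega^2=\min_{\psi\in\mathcal D}\ \sup_x\frac1n\sum_{i=1}^n\Big\{\psi_i(x)-\frac1{M\sigma_i(x)}\Big\}^2\to0.$$

Assumptions A4 and A5 say that each $V_i$ contains some unpredictable variation. They impose no centring, moments or decay of dependence. Assumption A6 requires no rate. In the lattice setting one dictionary serves for every continuous $\sigma$. It consists of the functions of $(s_i,x)$ that are constant on cubes of side $1/J$ and take values in $\{0,1/J,\dots,1\}$, where $J\to\infty$ and $J^{D+d}\log(J+1)\le nr^2$.

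**Theorem 2:** *Let Assumptions A1–A6 hold, and $\liminf\eta>0$. Then*
$$\sup_{u\in\mathcal C}\|u-g\|=O_p(r),\qquad\|\tilde g-g\|=O_p(r).$$

**Proof:** Let $\psi$ attain $\omega$, and let $u_0$ be as before. For $u\in\mathcal N$ put $\delta=u-u_0$ and $\varphi_i=\delta\psi_i$. By Lemma 1, with probability at least $1-3e^{-2nr^2}$, simultaneously for all $u\in\mathcal N$,
$$Q(\varphi)\le C(\|\delta\|+r),\qquad T(u,\varphi)\ge\frac cn\sum_i\ell_iq_i(\delta)^2-C\omega\|\delta\|^2-Cr(\|\delta\|+r).\tag{4.1}$$
Fix $\ell>0$. With probability at least $1-2\pi(\ell)/\eta^2$, at most $n\eta^2/2$ indices have $\ell_i<\ell$. Since $q_i(\delta)\le\|\delta\|$, it then follows from (2.1) that
$$\frac1n\sum_i\ell_iq_i(\delta)^2\ge\frac{\ell\eta^2}2\|\delta\|^2\quad\text{for all }\delta.$$
As $L\le Cnr^2$, every accepted $u$ satisfies
$$(c\ell\eta^2-C\omega)\|\delta\|^2\le Cr(\|\delta\|+r).$$
For large $n$ this gives $\|\delta\|\le C_\ell r$, with $C_\ell$ free of $n$. Since $\pi(\ell)$ can be made arbitrarily small, the first claim follows. The second follows because, by Theorem 1, some point is accepted with probability tending to 1. $\square$

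The rate $r$ cannot be improved, even for iid Gaussian $V_i$ and known scales. The Kullback-Leibler divergence between the laws under $g$ and $g+\delta$ is then at most $Cn\|\delta\|^2$, which is all that the standard lower bound uses (Tsybakov, 2009, Section 2.6).

The converse below adapts the familiar argument for the mean (cf. Yang, 2001). It shows that non-separability cannot be dropped.

**Theorem 3:** *Let $\sigma_i=b_i\sigma_0$, where the $b_i$ and $\sigma_0$ take values in $[M^{-1},M]$ and $\sigma_0$ has Hölder norm at most $M$. Let $V\sim N(0,\Gamma)$ be independent of the regressors, with $\Gamma$ nonsingular. Put $e=(b_1^{-1},\dots,b_n^{-1})'$ and $c_*=\min\{B/M,(e'\Gamma^{-1}e)^{-1/2}\}$. For any estimate there is a $g\in\mathcal G$ at which its error, in $L^2$ or at a given point, is at least $c_*/(2M)$ with probability at least $1/4$. In particular:*

*(i) if $V_i=Z/b_i+\varepsilon_i$, with $Z$ and the $\varepsilon_i$ independent standard normal, no estimate is uniformly consistent over $\mathcal G$;*

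*(ii) in the lattice setting, if $b_i=b(s_i)$ for a Lipschitz function $b$, and $V$ is stationary with spectral density at least $c\|\lambda\|^{-2a}$, where $0<a<D/2$ and $a\le1$, then $c_*\ge cn^{a/D-1/2}$.*

**Proof:** Replacing $g=0$ by $g=c_*\sigma_0$ is equivalent to shifting $V$ by $c_*e$. The Kullback-Leibler divergence is at most $1/2$, so the total variation distance is at most $1/2$. This gives the main claim. In (i), $\Gamma=I+ee'$, so $e'\Gamma^{-1}e<1$.

In (ii), extend $1/b$ to a compactly supported Lipschitz function. This extends $e$ to $\mathbb Z^D$, with Fourier transform $\hat e$. Applying the Schwarz inequality in the frequency domain to $e'\Gamma^{-1}e=\sup_w(w'e)^2/w'\Gamma w$, and then Hölder's inequality,
$$e'\Gamma^{-1}e\le C\int|\hat e|^2\|\lambda\|^{2a}\le C\Big(\int|\hat e|^2\Big)^{1-a}\Big(\int|\hat e|^2\|\lambda\|^2\Big)^a.$$
By Parseval's identity for $e$ and its first differences, the last two integrals are $O(n)$ and $O(n^{1-2/D})$. $\square$

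When the spectral density has exact order $\|\lambda\|^{-2a}$, the bound in (ii) has the order of $t^{1/2}$. Robinson's slow rate is then optimal for these separable scales. For a non-separable continuous $\sigma$ and the same $V$, Theorem 2 removes it altogether.

# 5 Asymptotic normality of kernel sign estimate

Put $N=nh^d$, and fix distinct interior points $x_1,\dots,x_p$.

**Assumption B1:** $\theta\le1$; $K$ is bounded, non-negative, compactly supported and integrates to 1; $N\to\infty$; and $h=O(n^{-1/(2\theta+d)})$.

**Assumption B2:** $\|\tilde g_k-g\|=O_p(r)$ for $k=1,2$.

Assumption B2 holds if each fold contains half the pairs and meets the conditions of Theorem 2. Write $E_n$ for expectation given $\mathcal F_n$, and define
$$A^2=\sum_i(S_i-S_{i'})^2E_nK_i^2,\qquad H=\sum_ip_i(0)E_n\{K_i/\sigma_i(X_i)\}.$$
A subscript $j$ on $R,\hat A,A$ or $H$ indicates evaluation at $x=x_j$.

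**Theorem 4:** *Let Assumptions A1–A5, B1 and B2 hold.*

*(i) For each $j$, $\hat g(x_j)-g(x_j)=O_p(N^{-1/2})$. For fixed $z>0$, the interval $\{y:|R_j(y)|\le z\hat A_j\}$ has length $O_p(N^{-1/2})$.*

*(ii) If also $h=o(n^{-1/(2\theta+d)})$, then*
$$\big(R_j(g(x_j))/\hat A_j\big)_{j\le p}\to_d N(0,I_p).$$

*(iii) If in addition the $p_i$ have Lipschitz constant $M$, then $H_j/A_j$ has exact order $N^{1/2}$ in probability, and*
$$\big((H_j/A_j)\{\hat g(x_j)-g(x_j)\}\big)_{j\le p}\to_dN(0,I_p).$$

Taking $h$ of order $n^{-1/(2\theta+d)}$ in (i) gives the pointwise rate $r$. Part (ii) gives the intervals in (i) their nominal asymptotic coverage, with no estimate of $t$, the $\gamma_{ij}$, or any density.

**Proof:** Drop the subscript $j$. Put $w_i=\{g(x)-g(X_i)\}/\sigma_i(X_i)$, so that $|w_i|\le Cr$ when $K_i\ne0$. By Lemma 2(a),
$$R(g(x))=\sum_iK_i(S_i-S_{i'})+O_p(Nr).$$
By Assumption A3, $|\sum_i(S_i-S_{i'})E_nK_i|\le h^d\sum_i\|f_i-f_{i'}\|_\infty\le Nr$. Hence
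$$R(g(x))=Z+O_p(Nr),\qquad Z=\sum_i(K_i-E_nK_i)(S_i-S_{i'}).\tag{5.1}$$
Here $Z=O_p(N^{1/2})$. Also $Nr=O(N^{1/2})$, and $Nr=o(N^{1/2})$ under the condition in (ii).

Let $F_i$ be the distribution function of $p_i$. For fixed real $y$,
$$R(g(x)+yN^{-1/2})-R(g(x))=\sum_iK_i\Big\{F_i\Big(w_i+\frac{yN^{-1/2}}{\sigma_i(X_i)}\Big)-F_i(w_i)\Big\}+O_p(N^{1/4}).\tag{5.2}$$
Indeed, given the regressors and $\mathcal F_0$, the remainder is a martingale sum, and its expected square is at most $C|y|N^{1/2}$.

For large $n$, the sum in (5.2) has the sign of $y$ and modulus at least $|y|N^{-1/2}M^{-1}\sum_iK_i\ell_i$. By Lemma 2(b), $\sum_iK_i\ell_i$ has exact order $N$. Since $R$ is nondecreasing, and $R(g(x))$ and $\hat A$ are $O_p(N^{1/2})$, part (i) follows on taking $|y|$ large.

For (ii), part (i) and Lemma 2(a) give
$$\hat A^2=\sum_iK_i^2(S_i-S_{i'})^2+o_p(N)=A^2+o_p(N).$$
By Lemma 2(b), $A^2$ has exact order $N$. Given $\mathcal F_n$, $(Z_1,\dots,Z_p)$ is a sum of independent, bounded, centred vectors. The kernels at distinct points eventually have disjoint supports, so its conditional covariance matrix is $\mathrm{diag}(A_j^2)+O(nh^{2d})$. The Lindeberg theorem, applied conditionally, gives $(Z_j/A_j)_{j\le p}\to_dN(0,I_p)$. With (5.1), this proves (ii).

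In (iii), the sum in (5.2) equals $yN^{-1/2}H+o_p(N^{1/2})$. Because $R$ is monotone and $H\le CN$, the resulting expansion is uniform in bounded $y$. By (i) and Lemma 2(b),
$$\hat g(x)-g(x)=-Z/H+o_p(N^{-1/2}),$$
and the claim follows. $\square$

# 6 Minimax rate under weak non-separability

We now let $\eta$ tend to zero. Let $0\le\tau=\tau_n\le1$ and $0<\nu=\nu_n\le\nu_0$, where $\nu_0$ is a sufficiently small constant.

**Assumption C1:** $d/4\le\theta\le1$. The $X_i$ are iid and independent of $V$, with unknown density satisfying $M^{-1}\le f\le M$.

**Assumption C2:** Assumption A1 holds. There are two known regions of $n/2$ sites each, and $\sigma_i=\sigma_{(k)}$ in region $k$. The unknown $\sigma_{(k)}$ have Hölder norm of order $\theta$ at most $M$, and $\eta\ge\nu$.

**Assumption C3:** Assumption A4 holds with $\mathcal F_i$ generated by $V_1,\dots,V_i$. Also $EV_i=0$, $EV_i^2\le M$, and $n^{-2}\sum_{i\ne j}|\gamma_{ij}|\le\tau^2$.

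Define
$$\rho=\frac1{\nu n^{1/2}}+\frac1{n\nu^{2+d/(2\theta)}}.$$

**Theorem 5:** *Over the models satisfying Assumptions C1–C3, the minimax $L^2$ rate is*
$$r_*=r+\min(\tau,\rho).$$
*That is, an estimate $\check g$, which may depend on $\theta,B,M,\tau,\nu$, satisfies $\|\check g-g\|=O_p(r_*)$ uniformly. Conversely, for large $n$ every estimate has error at least $cr_*$, with probability at least $c$, under some such model.*

**Proof:** *Construction.* Partition $[0,1]^d$ into $J\asymp n$ congruent cubes, called cells. Let $w$ be the square of the cell average of $f$, so that $M^{-2}\le w\le M^2$. Let $\bar g,\bar\sigma_k$ be the $f$-weighted cell averages of $g,\sigma_{(k)}$.

Split each region into two fixed halves of size $n_0=n/4$. For a half of region $k$, define
$$\big(W_k^{(0)},W_k^{(1)},W_k^{(2)}\big)(x)=\frac{J^2}{n_0(n_0-1)}\sum_{i\ne j}\big(1,\;Y_i,\;|Y_i-Y_j|\big)\,1\{X_i,X_j\text{ lie in the cell of }x\}.$$
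Let $\mu_k$ and $\kappa_k$ be the averages of $V_i$ and of $|V_i-V_j|$, $i\neq j$, over that half. By Lemma 3, these three statistics estimate
$$w,\qquad w(\bar g+\mu_k\bar\sigma_k),\qquad w\kappa_k\bar\sigma_k.\tag{6.1}$$

Let $\Pi$ be the orthogonal projection onto functions constant on each of $m$ congruent cubes. We take $m\asymp\nu^{-d/\theta}$, with a sufficiently large constant. From the first halves compute
$$\hat a_k=\Pi W_k^{(2)},\qquad\hat\varphi=\hat a_2-\frac{\langle1,\hat a_2\rangle}{\langle1,\hat a_1\rangle}\hat a_1.$$
From the second halves solve the two equations
$$\langle z,W_1^{(1)}-W_2^{(1)}\rangle=\hat\alpha_1\langle z,W_1^{(2)}\rangle-\hat\alpha_2\langle z,W_2^{(2)}\rangle,\qquad z\in\{1,\ \hat\varphi/\|\hat\varphi\|\}.\tag{6.2}$$
Set $\hat\alpha_1=0$ instead if $\tau\le\rho$ or if the solution is undefined. Let $\Pi'$ be the analogous projection for cubes of side of order $n^{-1/(2\theta+d)}$. Still using the second halves, let $\check g$ be
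$$\frac{\Pi'(W_1^{(1)}-\hat\alpha_1W_1^{(2)})}{\max(\Pi'W_1^{(0)},M^{-2})},$$
truncated to $[-B,B]$.

*Upper bound.* Put $\alpha_k=\mu_k/\kappa_k$ for the second halves. The projection $\Pi'$ has rank $O(nr^2)$, and $\Pi'(w\bar g)/\Pi'w=g+O(r)$ uniformly. So by Lemma 3,
$$\|\check g-g\|=O_p\big(r+\kappa_1|\hat\alpha_1-\alpha_1|\big).\tag{6.3}$$
If $\tau\le\rho$, this is $O_p(r+|\mu_1|)=O_p(r+\tau)$.

Suppose $\rho<\tau$. If $\rho$ is bounded away from zero, truncation gives the result, so by passing to subsequences we may assume $\rho\to0$. Then $\nu n^{1/2}\to\infty$. Also $\nu n^{2\theta/(4\theta+d)}\to\infty$, which implies $m=o(n)$ because $\theta\ge d/4$. Put
$$\lambda=\frac{\langle1,w\bar\sigma_2\rangle}{\langle1,w\bar\sigma_1\rangle},\qquad\Delta=w(\bar\sigma_2-\lambda\bar\sigma_1),\qquad\chi=\|\Pi\Delta\|.$$
Uniformly in $x$, $\Pi\Delta=(\Pi w)(\sigma_{(2)}-\lambda\sigma_{(1)})+O(m^{-\theta/d})$. Taking $\delta$ proportional to $\sigma_{(2)}$ in (2.1) shows that $\|\sigma_{(2)}-\lambda\sigma_{(1)}\|\ge\nu/M$. The choice of $m$ therefore gives $\chi\ge c\nu$.

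Let $\kappa_2'$ be the value of $\kappa_2$ for the first half. By Lemma 3, the ratio in $\hat\varphi$ is within $O_p(n^{-1/2})$ of its counterpart based on (6.1). Hence $\hat\varphi=\kappa_2'\Pi\Delta+e$, where $e$ is in the range of $\Pi$ and
$$\|e\|=O_p\big((m/n)^{1/2}\big),\qquad\langle e,\Pi\Delta\rangle=O_p(\chi n^{-1/2}).$$
It follows that $\langle\hat\varphi,\Delta\rangle=\kappa_2'\chi^2(1+o_p(1))$, and so
$$\frac{\|\hat\varphi\|}{|\langle\hat\varphi,\Delta\rangle|}=O_p\Big(\frac{\chi+(m/n)^{1/2}}{\chi^2}\Big)=O_p(n^{1/2}\rho).\tag{6.4}$$

Now condition on $V$ and the regressors in the first halves. If the statistics in (6.2) are replaced by (6.1), the system is solved exactly by $(\alpha_1,\alpha_2)$. Its determinant then has modulus
$$\kappa_1\kappa_2\langle1,w\bar\sigma_1\rangle\,|\langle\hat\varphi,\Delta\rangle|/\|\hat\varphi\|.$$
By Lemma 3, the replacement alters each coefficient by $O_p(n^{-1/2})$, and the coefficients and the $\alpha_k$ are $O_p(1)$. By (6.4) and $\rho\to0$, the inverse of the matrix in (6.2) is $O_p(n^{1/2}\rho)$. Thus $\hat\alpha_1-\alpha_1=O_p(\rho)$, and (6.3) gives the upper bound.

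*Lower bound.* The term $r$ is needed already for iid Gaussian $V_i$, as noted after Theorem 2. For the other term we may take $\tau>0$ and $\nu\ge n^{-2\theta/(4\theta+d)}$. Indeed, at this value $\rho\ge1$, and decreasing $\nu$ enlarges the class.

Let $f=1$, and let $V_i=\tau Z+\varepsilon_i$, with $Z$ uniform on $[-1,1]$ and independent standard normal $\varepsilon_i$. Take a nonzero Lipschitz function $\xi$ on $[0,1]^d$ that vanishes on the boundary, with $\int\xi=0$ and $|\xi|\le1$. Let $\xi_1,\dots,\xi_m$ be its rescaled copies on $m$ congruent cubes. For signs $\zeta_j=\pm1$ put
$$\sigma_{(1)}=1+\beta\sum_j\zeta_j\xi_j,\qquad\sigma_{(2)}=1-\beta\sum_j\zeta_j\xi_j.$$
Then $\eta^2=\beta^2\|\xi\|^2/(1+\beta^2\|\xi\|^2)$, and the Hölder seminorms are at most $C\beta m^{\theta/d}$. So Assumptions C1–C3 hold for suitable $\beta\asymp\nu$ and $m\asymp\nu^{-d/\theta}$, with $\beta\le1/2$ and $m\le Cn$.

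Let the $\zeta_j$ be independent and uniform, and let $P_u$ be the law of the data when $g\equiv-u$, where $0\le u\le\min(B,\tau/4)$. Let $P_u'$ be the same law with $\tau Z$ replaced by $\tau Z+u$. The total variation distance between $P_u$ and $P'_u$ is at most $u/(2\tau)\le1/8$, and $P_0'=P_0$.

Condition on $Z$ and the regressors. For $X_i$ in cube $j$, put $b_i=\pm\beta\xi_j(X_i)$ according to the region. Under $P_u'$,
$$Y_i-\tau Z=\zeta_jb_iv+(1+\zeta_jb_i)\varepsilon_i,\qquad v=\tau Z+u.$$
The cubes are independent, and Lemma 4 applies to each. With $N_j$ the number of regressors in cube $j$, the Fisher information for $v$ is therefore at most
$$\mathcal I=C\min\Big(n\beta^2,\ \beta^4\sum_jN_j^2\Big).$$
Since $E\sum_jN_j^2\le n+n^2/m\le Cn^2/m$, we have $E\mathcal I\le C\rho^{-2}$. The $v$-derivative of the conditional density has $L^1$ norm at most $\mathcal I^{1/2}$. So $P_u'$ and $P_0'$ are within $Cu/\rho$ in total variation.

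Take $u=c\min(\tau,\rho)$ with $c$ small. Then $P_u$ and $P_0$ are within $1/4$. Any estimate therefore has error at least $u/2$ with probability at least $3/8$ under one of these mixtures, and hence under one of its components. $\square$

# 7 Discussion

1. Assumptions A4 and A5 hold, for large enough $M$, in each of the following cases.

   (a) The $V_i$ are centred Gaussian, with bounded variances and covariance eigenvalues bounded away from zero.

   (b) $V_i=Z_i+\varepsilon_i$, where the $Z_i$ are uniformly tight but otherwise arbitrary. The $\varepsilon_i$ are iid, independent of the $Z_i$, with a bounded, continuous, positive density. Here the $Z_i$ are included in $\mathcal F_0$.

   (c) The $V_i$ form a stationary unilateral linear process with nonzero leading weight and innovations as in (b).

   (d) The $V_i$ are uniformly tight and follow a spatial autoregression $(I-\phi W)V=\varepsilon$. The matrix $I-\phi W$ is nonsingular with uniformly bounded absolute column sums, and the iid innovations have a Lipschitz log-density.

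   In (d), shifting one $V_i$ by $v$ changes the joint density by a factor of at most $e^{C|v|}$. This property passes to $p_i$, and together with tightness it gives both assumptions. Cauchy innovations are allowed in (b)–(d).

2. Assumption A2 lets the regressors be strongly dependent through $\mathcal F_0$, as with area effects shared by partners. It does not cover all the regressor dependence allowed by Robinson (2011). In the lattice setting, if $f_i$ is uniformly Lipschitz in $s_i$, Assumption A3 holds for large $n$ when $D<2+d/\theta$. This includes all time series and planar data.

3. The results give a meaning to the rank of the matrix $\Psi$ in Robinson's Theorem 4(iii). Consider the lattice setting with iid regressors, and let $\gamma_{ij}$ be asymptotically proportional to the distance between the sites raised to the power $2a-D$, where $0<a<D/2$. The $(j,k)$th element of $\Psi$ is then proportional to
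$$f(x_j)f(x_k)\iint\sigma(s,x_j)\sigma(s',x_k)\|s-s'\|^{2a-D}\,ds\,ds'.$$
The Riesz kernel is strictly positive definite, so the rank is the dimension of the span of the $\sigma(\cdot,x_j)$. His remark that identically distributed regressors give unit rank thus presupposes separability. Rank above one, for some choice of points, is exactly the case in which Theorem 2 applies.

4. To illustrate Theorem 5, take $d=\theta=\tau=1$, which allows a common shock. Consistent estimation is possible if and only if $\nu n^{2/5}\to\infty$. The minimax rate is
$$\begin{cases}n^{-1}\nu^{-5/2},&n^{-2/5}\le\nu\le n^{-1/3},\\ n^{-1/2}\nu^{-1},&n^{-1/3}\le\nu\le n^{-1/6},\\ n^{-1/3},&\nu\ge n^{-1/6}.\end{cases}$$
In the first range, the difference in shape between the scale functions is too small to be estimated in $L^2$, yet it still identifies the level of $g$.

5. The multiplicative form of (1.1) is essential, since an additional additive common shock would be confounded with the level of $g$. The estimate $\tilde g$ requires a search over an exponentially large net, whereas $\check g$ is explicit. We have not determined the sharp dependence on $\eta$ outside the setting of Theorem 5.

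# 8 Appendix A: Technical Lemma for Section 4

**Lemma 1:** *Let Assumptions A1–A4 and A6 hold. For each $u\in\mathcal N$, (4.1) holds with probability at least $1-3e^{-L}$.*

**Proof:** We use Bernstein's inequality in the following form. A sum of independent variables, each bounded by $C$ and with total variance $v$, exceeds its mean by more than $C'\{(vL)^{1/2}+L\}$ with probability at most $e^{-L}$. The same holds for the lower tail. Recall that $L\le Cnr^2$.

First, $Q^2\le4n^{-1}\sum_i\delta(X_i)^2$. Bernstein's inequality, given $\mathcal F_n$, yields the first bound in (4.1) with probability at least $1-e^{-L}$.

Next put $z_i=\delta/\sigma_i$. The $i$th indicator in $T$ is $1(V_i\le v_i)$, where $v_i$ is a function of the regressors and $|v_i-z_i(X_i)|\le2Mr$. By Assumption A2, the regressors are independent of $\mathcal F_n$ given $\mathcal F_0$. So, given the regressors and $\mathcal F_0$, the variables $a_i\{1(V_i\le v_i)-F_i(v_i)\}$ are martingale differences, with ranges of length $|a_i|$. Here $F_i$ is the distribution function of $p_i$, and it has Lipschitz constant $M$. By the Azuma-Hoeffding inequality, with probability at least $1-e^{-L}$,
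$$T\ge\frac1n\sum_ia_iF_i(z_i(X_i))-CrQ.\tag{A.1}$$

Given $\mathcal F_n$, the contributions of different pairs to the sum in (A.1) are independent and bounded, with total variance at most $Cn\|\delta\|^2$. With probability at least $1-e^{-L}$, the average in (A.1) therefore falls short of its conditional mean by at most $Cr(\|\delta\|+r)$.

It remains to bound that mean. With covariances conditional on $\mathcal F_n$,
$$E_n\{a_iF_i(z_i(X_i))\}\ge\mathrm{Cov}\{\varphi_i(X_i),F_i(z_i(X_i))\}-\|f_i-f_{i'}\|_\infty\|\delta\|.$$
By Assumption A3, the last term averages to at most $r\|\delta\|$. Write $\varphi_i=z_i/M+\delta e_i$, where $e_i=\psi_i-1/(M\sigma_i)$. Since $|z_i|\le2M^2$, the formula for a covariance in terms of two independent copies gives
$$\mathrm{Cov}\{z_i(X_i),F_i(z_i(X_i))\}\ge\ell_i\mathrm{Var}\{z_i(X_i)\}\ge M^{-3}\ell_iq_i(\delta)^2.$$
The covariance involving $\delta e_i$ has modulus at most $C\|\delta e_i\|\|\delta\|$. Finally, $n^{-1}\sum_i\|\delta e_i\|^2\le\omega^2\|\delta\|^2$. Collecting these bounds gives (4.1). $\square$

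# 9 Appendix B: Technical Lemma for Section 5

**Lemma 2:** *Let Assumptions A1–A5, B1 and B2 hold.*

*(a) For nonstochastic $v=v_n>0$,*
$$\sum_iK_i1(|V_i|\le v)=O_p(Nv),\qquad\sum_iK_i|\hat S_{i'}-S_{i'}|=O_p(Nr).$$

*(b) $\sum_iK_i\ell_i$ and $A^2$ have exact order $N$ in probability. So does $H$ if the $p_i$ are continuous.*

**Proof:** (a) The first sum has expectation at most $2M^2Nv$.

For the second, let $G(v)=\sum_i1(|V_i|\le v)$. Its compensator and the variance of its martingale part are both at most $2Mnv$. Hence $P\{G(v)>4Mnv\}\le(2Mnv)^{-1}$. Sum this bound over $v=2^kr$, $k\ge0$. Since $nr\to\infty$, with probability tending to 1,
$$G(v)\le8Mn(v+r)\quad\text{for all }v\ge0.\tag{B.1}$$
For $i$ in the first fold,
$$|\hat S_{i'}-S_{i'}|\le1\{|V_{i'}|\le M|\tilde g_2-g|(X_{i'})\}.$$
Condition on $\mathcal F_n$ and the regressors in the second fold. On the event (B.1), the sum over the first fold has conditional expectation at most
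$$M^2h^d\int G(M|\tilde g_2-g|(y))\,dy\le CN(\|\tilde g_2-g\|+r)=O_p(Nr).$$
The other fold is treated in the same way.

(b) The upper bounds are immediate. With probability at least $1-4\pi(\ell)$, at most $n/4$ indices have $\ell_i<\ell$. On this event, the sum of the $\ell_i$ over the later members of the pairs is at least $n\ell/4$.

The lower bound for $H$ now follows from $p_i(0)\ge\ell_i$. That for $\sum_iK_i\ell_i$ follows because its conditional mean is at least $M^{-1}h^d\sum_i\ell_i$, and its conditional variance is $O(N)$.

For $i>i'$ we have $P(S_i\ne S_{i'}\mid\mathcal F_{i-1})\ge\ell_i$. By the martingale variance bound, on the same event the number of pairs with $S_i\ne S_{i'}$ is at least $n\ell/4-O_p(n^{1/2})$. Since $E_nK_i^2\ge ch^d$, this gives the lower bound for $A^2$. $\square$

# 10 Appendix C: Technical Lemmas for Section 6

**Lemma 3:** *Let Assumptions C1–C3 hold, and let $n$ be large. Let $W$ be any of the statistics $W_k^{(l)}$, and $\bar W$ its counterpart in (6.1). There is a function $\Xi$ of $V$, with $E\Xi\le C$, such that for all $\varphi\in L^2$,*
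$$E\{\langle\varphi,W-\bar W\rangle^2\mid V\}\le\Xi^2\|\varphi\|^2/n.$$
*Also $|\mu_k|+\kappa_k+\kappa_k^{-1}=O_p(1)$.*

**Proof:** Given $V$, the statistics $W_k^{(0)}$ and $W_k^{(1)}$ are unbiased. Put $v_{ij}=1+|V_i|+|V_j|$. Conditionally also on $X_i,X_j$ lying in a given cell,
$$Y_i-Y_j=\bar\sigma_k(V_i-V_j)+e_{ij},$$
where $e_{ij}$ has mean zero and $|e_{ij}|\le Cn^{-\theta/d}v_{ij}$. For real $y$ and $e$,
$$0\le|y+e|-|y|-e\,\mathrm{sgn}\,y\le2|e|1(|y|\le|e|).$$
The bias of $W_k^{(2)}$ is thus bounded, uniformly in $x$, by the average over $i<j$ of
$$Cn^{-\theta/d}v_{ij}\,1\{|V_i-V_j|\le Cn^{-\theta/d}v_{ij}\}.$$
For large $n$, the event in braces implies $|V_j|\le1+3|V_i|$. By Assumption A4, the displayed variable therefore has expectation at most
$$Cn^{-2\theta/d}E(1+|V_i|)^2\le Cn^{-1/2}.$$

For the variance, write $\langle\varphi,W\rangle=\sum_{i\ne j}h_{ij}(X_i,X_j)$, and let $\bar\varphi$ be the cell average of $\varphi$. Then
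$$|h_{ij}|\le Cn^{-1}v_{ij}|\bar\varphi(X_i)|\,1\{X_i,X_j\text{ share a cell}\}.$$
Given $V$, it follows that
$$Eh_{ij}^2\le Cn^{-3}v_{ij}^2\|\varphi\|^2,\qquad|E(h_{ij}+h_{ji}\mid X_i)|\le Cn^{-2}v_{ij}|\bar\varphi(X_i)|.$$
The Hoeffding decomposition bounds the conditional variance by $Cn^{-1}(1+n^{-1}\sum_iV_i^2)\|\varphi\|^2$. This proves the first claim.

Clearly $|\mu_k|+\kappa_k=O_p(1)$. Since $P(|V_i-V_j|\le v)\le2Mv$ for $i\ne j$, Markov's inequality gives $P(\kappa_k<v/2)\le4Mv$. $\square$

**Lemma 4:** *Let $y_i=\zeta b_iv+(1+\zeta b_i)\varepsilon_i$ for finitely many $i$. Here $\zeta=\pm1$ is uniform and unobserved, the $\varepsilon_i$ are independent standard normal and independent of $\zeta$, $|b_i|\le1/2$ and $|v|\le2$. With $a^2=\sum_ib_i^2$, the Fisher information for $v$ in $(y_i)$ is at most $C\min(a^2,a^4)$.*

**Proof:** The score is $E(U\mid y)$, where
$$U=\zeta\sum_i\frac{b_i\varepsilon_i}{1+\zeta b_i}$$
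is the score when $\zeta$ is observed. Since $EU^2\le4a^2$, it remains to treat $a\le1$.

Write $U=\zeta U_1+U_2$, where $U_1=\sum_ib_iy_i$. Then $EU_1^4\le Ca^4$. Also $|U_2|\le\sum_ib_i^2(2+3|\varepsilon_i|)$, so $EU_2^2\le Ca^4$.

Let $\Lambda$ be the log likelihood ratio of $\zeta=1$ to $\zeta=-1$, so that $|E(\zeta\mid y)|=|\tanh(\Lambda/2)|\le|\Lambda|$. Given $\zeta$, $\Lambda$ is a sum of independent terms. The $i$th is the log ratio of two normal densities whose means and standard deviations differ by $O(|b_i|)$. It therefore has mean $O(b_i^2)$ and $L^4$ norm $O(|b_i|)$. Hence $E\Lambda^4\le Ca^4$, and the information is at most
$$2E(U_1^2\Lambda^2)+2EU_2^2\le Ca^4.\qquad\square$$

## References

Andrews, D.W.K., 2005. Cross-section regression with common shocks. *Econometrica* 73, 1551–1585.

Angrist, J.D., Krueger, A.B., 1995. Split-sample instrumental variables estimates of the return to schooling. *Journal of Business and Economic Statistics* 13, 225–235.

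Barrios, T., Diamond, R., Imbens, G.W., Kolesár, M., 2012. Clustering, spatial correlations, and randomization inference. *Journal of the American Statistical Association* 107, 578–591.

Benhaddou, R., Liu, Q., 2022. Adaptive estimation for the nonparametric bivariate additive model in random design with long-memory dependent errors. arXiv:2205.10886.

Birgé, L., 2006. Model selection via testing: an alternative to (penalized) maximum likelihood estimators. *Annales de l'Institut Henri Poincaré, Probabilités et Statistiques* 42, 273–325.

Caron Parte, E., Dedecker, J., Michel, B., 2026. Choosing the penalty in nonparametric regression: short and long-range dependence. arXiv:2609.29231.

Chen, S., Dahl, G.B., Khan, S., 2005. Nonparametric identification and estimation of a censored location-scale regression model. *Journal of the American Statistical Association* 100, 212–221.

Chernozhukov, V., Hansen, C., Jansson, M., 2009. Finite sample inference for quantile regression models. *Journal of Econometrics* 152, 93–103.

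Druckenmiller, H., Hsiang, S., 2018. Accounting for unobservable heterogeneity in cross section using spatial first differences. arXiv:1810.07216.

Efromovich, S., 1999. How to overcome the curse of long-memory errors. *IEEE Transactions on Information Theory* 45, 1735–1741.

Ingster, Yu.I., Suslina, I.A., 2003. *Nonparametric Goodness-of-Fit Testing Under Gaussian Models*. Springer, New York.

Klein, R., Vella, F., 2010. Estimating a class of triangular simultaneous equations models without exclusion restrictions. *Journal of Econometrics* 154, 154–164.

Kolmogorov, A.N., Tikhomirov, V.M., 1961. ε-entropy and ε-capacity of sets in functional spaces. *American Mathematical Society Translations, Series 2*, 17, 277–364.

Kulik, R., Raimondo, M., 2009. Wavelet regression in random design with heteroscedastic dependent errors. *Annals of Statistics* 37, 3396–3430.

Lewbel, A., 2012. Using heteroscedasticity to identify and estimate mismeasured and endogenous regressor models. *Journal of Business and Economic Statistics* 30, 67–80.

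Rigobon, R., 2003. Identification through heteroskedasticity. *Review of Economics and Statistics* 85, 777–792.

Robinson, P.M., 2011. Asymptotic theory for nonparametric regression with spatial data. *Journal of Econometrics* 165, 5–19. (Numbering follows cemmap working paper CWP11/11.)

Shen, Y., Gao, C., Witten, D., Han, F., 2020. Optimal estimation of variance in nonparametric regression with random design. *Annals of Statistics* 48, 3589–3618.

Stone, C.J., 1982. Optimal global rates of convergence for nonparametric regression. *Annals of Statistics* 10, 1040–1053.

Tsybakov, A.B., 2009. *Introduction to Nonparametric Estimation*. Springer, New York.

Yang, Y., 2001. Nonparametric regression with dependent errors. *Bernoulli* 7, 633–655.
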